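# The Simulation Cost of Correcting a Misspecified Input Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias correction aims to recover the expected output of a model under the true input law from runs made under fitted laws. We ask what this costs when the simulator accepts only a parametric family that misses the truth. Each run draws $T$ independent inputs, whose parameters the analyst may choose separately, and reveals only a bounded output. Runs use independent seeds, and errors are measured in the worst case over models. Let $\kappa$ be the Kullback–Leibler divergence from the true law to the mixtures of the family, and suppose $\kappa\to0$ and $T\kappa\to\infty$. We treat a Poisson simulator facing Poisson-plus-binomial demand, and families on a finite input space whose set of mixtures has a smooth, full-support boundary point that the truth approaches. In both settings the necessary and sufficient number of runs is $\exp\{(\pi^2/2+o(1))T\kappa\}$. Below this threshold, no adaptive procedure does asymptotically better than ignoring the runs. Above it, a weighted average of outputs has vanishing error. Revealing the inputs lowers the constant from $\pi^2/2$ to $1$. If the Poisson rate must be the same in every period, no budget suffices. The lower bound extends to any family satisfying a local separation condition.

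## 1. Introduction

Output analysis serves two goals: (a) predicting a system's performance with a valid confidence interval (CI), and (b) identifying the better of two systems. Both concern $\theta(F_0)$, the expected output when the inputs follow their true law $F_0$. A simulator runs on a fitted law instead, so its outputs are biased.

Vahdat and Shashaani (2022) correct this bias by combining fast iterated bootstrapping with higher-order influence functions. Their analysis covers the bias caused by finite data. The bias caused by a discrepancy between the true and estimated models is left for future research (their Section 4.2).

Their inventory illustration suggests that the method reaches part of this second bias as well. There, demand is Poisson corrupted by integer noise, and the simulator is run only at bootstrapped Poisson rates. The corrected intervals nevertheless cover the true cost (their Section 2.1).

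This paper determines how far such a correction can go. We allow any adaptive choice of parameters, including a different parameter in each period. We also tell the analyst $F_0$, so that only the error due to the family remains. Randomizing the parameters reproduces any mixture of the family. The relevant distance is therefore

$$\kappa=\inf\{\mathrm{KL}(F_0\Vert G): G\text{ is a mixture of the family}\}.$$

### 1.1. Contributions

Our results concern bounded outputs and the worst case over models, in the regime $\kappa\to0$, $T\kappa\to\infty$, where $T$ is the number of inputs per run. Unless stated otherwise, inputs are hidden and seeds are independent. We provide:

- a lower bound on the budget of every adaptive procedure, for any family satisfying a separation condition (Theorem 1);
- a linear estimator with the matching constant, when the misspecification can be reflected into the set of mixtures (Theorem 2);
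- the resulting threshold $\exp\{(\pi^2/2+o(1))T\kappa\}$, for corrupt Poisson demand and at smooth boundary points on finite input spaces (Theorem 3);
- the threshold $\exp\{(1+o(1))T\kappa\}$ in the same settings when inputs are logged (Theorem 4); and
- a corrupt Poisson example on which no budget helps if each run uses a single rate (Theorem 5).

Thus hiding the inputs raises the cost of importance sampling to the power $\pi^2/2\approx4.93$. The constant is the same in every setting covered by Theorem 3.

Section 2 illustrates the results and Section 3 reviews earlier work. Section 4 states the assumptions and main theorems, Section 5 treats other forms of access to the simulator, and Section 6 concludes. Proofs are in the appendix.

## 2. Illustration – A corrupt Poisson demand

Fix $\rho_1\ge0$ and $\rho_2>0$, and put $\rho=\rho_1+\rho_2$. Let the demand in each period follow

$$F_0=\mathrm{Poisson}(\rho_1)*\mathrm{Binomial}(m,\delta),\qquad m\delta=\rho_2. \tag{1}$$

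Vahdat and Shashaani use $\rho_1=25$ and integer noise of mean 5. The binomial form of the noise is our choice. The demand has mean $\rho$ and variance $(1-\Delta)\rho$, where $\Delta=\delta\rho_2/\rho$. We let $\Delta\to0$ and $T\Delta^2\to\infty$.

### 2.1. Goal (a): correct prediction

The table gives the number of Poisson-driven runs needed to predict every bounded model's expected output with vanishing error.

| Access to the simulator | Runs needed |
|---|---|
| One rate per run, inputs hidden | no number suffices |
| One rate per period, inputs hidden | $\exp\{(\pi^2/8+o(1))T\Delta^2\}$ |
| One rate per period, inputs logged | $\exp\{(1/4+o(1))T\Delta^2\}$ |

The first row is the access used in the inventory illustration. The direction of the error matters. Overdispersed negative binomial demand is a Poisson mixture, so drawing a new rate each period removes its bias at no cost.

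### 2.2. Goal (b): correct comparison

Below the threshold in the second row, the sign of the expected output cannot be learned. There are two systems whose true performances are asymptotically $+1$ and $-1$, and which no procedure ranks better than a coin toss in the limit.

These are worst-case statements. They do not contradict the reported experiments, and we do not claim that the $(s,S)$ model is a hard instance.

## 3. Background

### 3.1. Stochastic Simulation

Morgan et al. (2019) detect the bias due to estimated parameters within a given family. Lam and Qian (2022) use subsampling to reduce the effort of estimating input variance. These methods, like the fully nonparametric version of Vahdat and Shashaani's method, address finite data. Our bounds concern simulators restricted to a family. They do not apply when the empirical distribution can be supplied directly.

With logged inputs, likelihood ratios can replace one input law by another. Chatterjee and Diaconis (2018) show that the sample size required is roughly the exponential of the Kullback–Leibler divergence. This is the closest earlier threshold, and Theorem 4 adapts it to our setting. That theorem uses a product test statistic familiar from safe testing (Grünwald et al. 2024).

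### 3.2. Extrapolation

Adding noise and extrapolating backwards is the SIMEX idea of Cook and Stefanski (1994). It reappears, together with signed sampling, in quantum error mitigation (Temme et al. 2017). In that field, Takagi et al. (2023) and Quek et al. (2024) prove exponential lower bounds, and Piveteau et al. (2022) trade bias against sampling overhead by semidefinite programming.

Our weights come from the duality of optimal recovery (Donoho 1994). Polyanskiy et al. (2017) combine that duality with complex analysis for population recovery, and Batenkov et al. (2019) study stable extrapolation of entire functions. The auxiliary function in our proofs is a spectral factor in the sense of Wiener (1949).

To our knowledge, none of this work gives a sharp exponent for the present problem. The main additional step is a single bounded model whose mean is exponentially small, at the optimal rate, under every product of laws from the family.

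## 4. Proposed Methodology and Standing Assumptions

Let $\mathcal P$ be the family of laws that the simulator accepts, and let $\mathcal M$ be the set of its mixtures. A *model* turns inputs $X=(X_1,\dots,X_T)$ and internal randomness into an output $Y\in[-1,1]$. Write $h(X)=\mathbb E[Y\mid X]$.

A *schedule* is a vector $\mathbf P=(P_1,\dots,P_T)\in\mathcal P^T$. A run under $\mathbf P$ uses a fresh seed, draws $X_t\sim P_t$ independently, and reveals only $Y$. Its mean is $\theta(\mathbf P)$. The target is $\theta(F_0)=\int h\,dF_0^{\otimes T}$, which is a polynomial in the input law.

A *procedure* with budget $N$ chooses $N$ schedules, possibly at random and depending on earlier outputs. It knows $T$, $\mathcal P$ and $F_0$, but not the model. Define

$$\mathcal R(N)=\inf_{\text{procedures}}\ \sup_{\text{models}}\ \big(\mathbb E(\hat\theta-\theta(F_0))^2\big)^{1/2}.$$

Reporting zero gives $\mathcal R(N)\le1$. Limits are taken along any sequence of problems with $T\to\infty$, and $F_0$ may vary along the sequence. We write $\mathbb E_0$ for expectation under $F_0$, and $\Vert\cdot\Vert$ for the total variation norm of a measure.

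**Assumption 1 (separation).** There are measurable functions $\varphi$ such that $\mathbb E_P\varphi\le0$ for every $P\in\mathcal P$, and

$$T\,\mathbb E_0\varphi=T\,\mathbb E_0\varphi^2=:\lambda_1\to\infty,\qquad b:=\sup|\varphi|\to0.$$

Any bounded $\varphi$ with $\mathbb E_P\varphi\le0<\mathbb E_0\varphi$ can be rescaled to satisfy the equality, and then $\lambda_1=T(\mathbb E_0\varphi)^2/\mathbb E_0\varphi^2$. The two limits say that the misspecification is small in one period and large over a run.

**Assumption 2 (reflection).** There are complex measures $G_u$, $u\in\mathbb C$, of total mass one and holomorphic in $u$ in total variation norm. They satisfy $G_{-1}=F_0$, $G_0\in\mathcal M$ and $G_u\ll G_0$. There are numbers $\chi\to0$ with $\lambda_2:=T\chi^2\to\infty$. There are real functions $\psi$ with $\int\psi^2dG_0=1$ and $\psi^2$ uniformly integrable along the sequence. For each fixed $U$:

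1. for large $T$, $G_u\in\mathcal M$ for $0\le u\le U$, with a mixing law measurable in $u$;
2. $\sup_{|u|\le U}\Vert dG_u/dG_0-1+u\chi\psi\Vert_{L^2(G_0)}=o(\chi)$.

In words, a nearly straight path leads from $F_0$ into $\mathcal M$ and continues inside it. The next lemma relates both assumptions to $\kappa$.

**Lemma 1.** Under Assumption 1, $T\kappa\ge(\frac12-o(1))\lambda_1$. Under Assumption 2, $T\kappa\le(\frac12+o(1))\lambda_2$ and, uniformly on bounded sets of $u$,

$$T\log\Vert G_u\Vert\le\lambda_2\big(\tfrac12(\operatorname{Im}u)^2+o(1)\big).$$

### 4.1. Lower Bound

The lower bound rests on a model that is almost silent under every schedule.

**Lemma 2.** Let Assumption 1 hold and fix $0<s<\pi^2/8$. There are functions $h$ with $|h|\le1$ such that $\theta(F_0)\to1$ and, for large $T$,

$$\sup_{\mathbf P\in\mathcal P^T}|\theta(\mathbf P)|\le e^{-s\lambda_1}.$$

**Theorem 1.** Under Assumption 1, suppose $N\le e^{c\lambda_1}$ for a fixed $c<\pi^2/4$. Then $\mathcal R(N)\to1$. Moreover:

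(a) any CI with coverage at least $1-\alpha$ for all models has, on some model, length at least $2-o(1)$ with probability at least $1-2\alpha-o(1)$;

(b) there are two models with means $\pm(1-o(1))$ such that, for one of their two labelings, the procedure selects the better one with probability at most $\frac12+o(1)$.

### 4.2. Debiased Estimator

We observe $u\mapsto\theta(G_u)$ on $[0,U]$ and extrapolate to $u=-1$. The weights do not depend on the family.

**Lemma 3.** Fix $s>\pi^2/8$ and put $K=\sqrt{2s}$. There are $U,\eta,c_0>0$ with the following property. For every large $\lambda$, there is a complex measure $\nu$ on $[0,U]$ with $\Vert\nu\Vert\le e^{s\lambda}$ such that

$$\Big|p(-1)-\int p\,d\nu\Big|\le e^{-c_0\lambda}$$

for every entire function $p$ satisfying

$$|p(u)|\le\exp\{\lambda(\tfrac12(\operatorname{Im}u)^2+\eta)\}\quad\text{for }|\operatorname{Re}u|\le U,\ |\operatorname{Im}u|\le K. \tag{2}$$

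**Algorithm 1.** Let $\nu_0$ be the real part of $\nu$ for $\lambda=\lambda_2$. Average $N$ independent repetitions of the following steps.

1. Draw $u$ from $|\nu_0|/\Vert\nu_0\Vert$.
2. Draw $P_1,\dots,P_T$ independently from the mixing law of $G_u$, and run the simulator.
3. Record $Y$ multiplied by $\Vert\nu_0\Vert$ and by the sign of $\nu_0$ at $u$.

**Theorem 2.** Under Assumption 2, suppose $N\ge e^{c\lambda_2}$ for a fixed $c>\pi^2/4$. Run Algorithm 1 with a fixed $s\in(\pi^2/8,c/2)$. There is $c'>0$ such that, for large $T$, its root mean squared error is at most $e^{-c'\lambda_2}$ on every model.

### 4.3. Optimal Budget

The two bounds meet in the following settings.

**Setting P.** $\mathcal P$ consists of the Poisson laws with nonnegative rates, and $F_0$ is given by (1), with $\Delta\to0$ and $T\Delta^2\to\infty$.

**Setting F.** The input space is a fixed finite set, $\mathcal P$ is fixed and compact, and $\mathcal M$ has nonempty interior in the simplex. The law $F_0$ converges to a boundary point $F_\infty$ of $\mathcal M$ that has full support and a unique supporting hyperplane. Finally, $T\kappa\to\infty$.

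**Theorem 3.** In Settings P and F, for fixed $c$,

$$\mathcal R(N)\to\begin{cases}1&\text{if }N\le e^{cT\kappa}\text{ and }c<\pi^2/2,\\[2pt]0&\text{if }N\ge e^{cT\kappa}\text{ and }c>\pi^2/2.\end{cases}$$

In Setting P, $\kappa=(1+o(1))\Delta^2/4$. In Setting F, vanishing error above the threshold remains attainable when $F_0$ is unknown, given $n$ i.i.d. observations from it with $n/T\to\infty$.

**Remark 1.** The sequences are arbitrary, so the theorem also describes a fixed $F_0$ close to $\mathcal M$. For example, in Setting P, given $c<\pi^2/8$ and $\varepsilon>0$, there are $\Delta_0$ and $L$ such that $\mathcal R(N)\ge1-\varepsilon$ whenever $\Delta\le\Delta_0$, $T\Delta^2\ge L$ and $N\le e^{cT\Delta^2}$.

**Remark 2.** Standard signed sampling writes $F_0=(1+t)G-tG'$ with $G,G'\in\mathcal M$ and corrects each period separately. Its squared weight is $(1+2t)^{2T}$. In Setting F, $2t\ge\Vert F_0-G\Vert$ is at least a constant multiple of $\sqrt\kappa$. Algorithm 1 therefore lowers the order of the exponent from $T\sqrt\kappa$ to $T\kappa$, at the price of an exponentially small bias.

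## 5. Notes on Other Forms of Access

We first let runs reveal their inputs, or let them share random numbers.

**Theorem 4.**

(a) Under Assumption 1, suppose $N\le e^{c\lambda_1}$ with $c<1/2$ fixed. Then $\mathcal R(N)\to1$ even if each run reveals its inputs. The same holds if inputs and seeds stay hidden but runs may share seeds.

(b) Under Assumption 2, if runs reveal their inputs and $N\ge e^{c\lambda_2}$ with $c>1/2$ fixed, then $\mathcal R(N)\to0$.

In Settings P and F, the threshold with logged inputs is therefore $\exp\{(1+o(1))T\kappa\}$.

Part (a) shows that common random numbers do not remove the exponential cost. We next return to the access used in the inventory illustration.

**Theorem 5.** In Setting P, suppose each run must use one rate for all $T$ periods. There are two models with $\theta(F_0)\to1$ and $\theta(F_0)\to-1$ whose outputs are fair $\pm1$ coins at every rate. Hence $\mathcal R(N)\to1$ uniformly in $N$.

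On these two models, any linear combination of outputs has mean zero if its rates and weights are chosen independently of the seeds. This holds even with common random numbers, and it covers linear bootstrap corrections of any depth.

## 6. Concluding Remarks

Resampling a single Poisson rate cannot, in general, repair a wrong demand family. Varying the parameters between periods can, and in the two settings above we have found the exact exponential cost of doing so. Logging the inputs divides that exponent by $\pi^2/2$.

Several questions remain open. We have not determined the exponent for a fixed $F_0$ far from $\mathcal M$, at corners of $\mathcal M$ where reflection fails, or with shared seeds. The weights in Lemma 3 come from duality rather than a formula, and we have not studied their finite-sample performance.

## Appendix A. Theorem Proofs

Both main bounds use one function. For $K>0$ and $\operatorname{Re}z>0$, define

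$$\Theta(z)=\frac{Kz+(K^2+z^2)\arctan(z/K)}{\pi},\qquad \ell(z)=\Theta(z)-\frac{z^2}{2}.$$

These functions are holomorphic and extend continuously to $\operatorname{Re}z\ge0$, because the factor $K^2+z^2$ cancels the logarithmic singularities at $\pm iK$. They have four properties.

- **(L1)** $\Theta(z)=2Kz/\pi+O(|z|^3)$ near zero, and $\Theta(ik)$ is purely imaginary for $|k|\le K$.
- **(L2)** $\operatorname{Re}\ell(ik)=\frac12\min(k^2,K^2)$ for real $k$.
- **(L3)** $\ell(z)\to K^2/2$ uniformly as $|z|\to\infty$.
- **(L4)** $\operatorname{Re}\ell(r+ik)\ge\ell(r)$ for $r>0$ and real $k$.

The first three follow from the arctangent series and the identity $\arctan w=\pi/2-\arctan(1/w)$ for $\operatorname{Re}w>0$. For (L4), note that $\ell$ is bounded, so $K^2/2-\operatorname{Re}\ell$ is the Poisson integral of $\frac12(K^2-k^2)_+$. This function and the Poisson kernel are both even and nonincreasing in $|k|$, so their convolution is largest at zero.

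The constant in our theorems arises because the slope $2K/\pi$ in (L1) equals one exactly when $K^2/2=\pi^2/8$.

### A.1. Proof of Lemma 1

For $G\in\mathcal M$ we have $\mathbb E_G(1+\varphi)\le1$. The variational formula for relative entropy gives

$$T\,\mathrm{KL}(F_0\Vert G)\ge T\,\mathbb E_0\log(1+\varphi)=\lambda_1\big(\tfrac12+O(b)\big). \tag{3}$$

Under Assumption 2, put $w_u=dG_u/dG_0-1$, which has mean zero under $G_0$. Suppose $|\Phi(w)|\le C|w|^2$ and $\Phi(w)=\Phi_2(w)+o(|w|^2)$ near zero, where $\Phi_2$ is a quadratic form. We have $w_u/\chi=-u\psi+o(1)$ in $L^2(G_0)$. By uniform integrability, the set $\{|w_u|>\varepsilon\}$ contributes $o(\chi^2)$ to $\int|w_u|^2dG_0$ for every $\varepsilon>0$. Hence

$$\int\Phi(w_u)\,dG_0=\chi^2\big(\Phi_2(-u)+o(1)\big), \tag{4}$$

uniformly for bounded $u$.

Taking $\Phi(w)=|1+w|-1-\operatorname{Re}w$, for which $\Phi_2(w)=\frac12(\operatorname{Im}w)^2$, proves the norm bound. Taking $u=-1$ and $\Phi(w)=(1+w)\log(1+w)-w$ on $[-1,\infty)$ gives $\mathrm{KL}(F_0\Vert G_0)=(\frac12+o(1))\chi^2$. ∎

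### A.2. Proof of Lemma 2

Write $\lambda=\lambda_1$. Choose $K\in(0,\pi/2)$ and $\gamma>0$ with $K^2/2-2\gamma>s$. By (L3), choose $R>K$ so that $\operatorname{Re}\ell\ge K^2/2-\gamma$ on the right semicircle of radius $R$. Put $\eta=2\gamma/R^2$ and $a=2K/\pi<1$. All constants below depend only on these choices.

**Step 1: a bounded filter.** Define

$$A(z)=e^{-\lambda\Theta(z)+\eta\lambda z^2/2}\,\frac{1-e^{-\lambda z}}{z},\qquad g(y)=\frac1{2\pi}\int_{-K}^KA(ik)e^{iky}\,dk.$$

The function $g$ is real, since $A(-ik)=\overline{A(ik)}$. Replacing $\Theta(ik)$ by $iak$ and integrating over the whole line gives

$$g_0(y)=\Pr\{a\lambda\le y+\sqrt{\eta\lambda}\,Z\le(a+1)\lambda\},\qquad Z\sim\mathcal N(0,1).$$

By (L1), $|e^{-\lambda\Theta(ik)}-e^{-ia\lambda k}|\le C\lambda|k|^3$ on $[-K,K]$. Therefore

$$\sup_y|g(y)-g_0(y)|\le C\int_{\mathbb R}\lambda k^2e^{-\eta\lambda k^2/2}dk+C\int_K^\infty e^{-\eta\lambda k^2/2}dk=O(\lambda^{-1/2}).$$

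Thus $\sup|g|\le1+o(1)$. Since $a<1<a+1$, also $g(y)\to1$ uniformly on $|y-\lambda|\le\lambda^{3/4}$.

Let $\Gamma$ run from $-iK$ to $-iR$ along the imaginary axis, then along the right semicircle to $iR$, and back along the axis to $iK$. By (L2) and the choices of $R$ and $\eta$,

$$|A(z)e^{\lambda z^2/2}|\le(2/K)\,e^{-\lambda(K^2/2-2\gamma)}\quad\text{on }\Gamma. \tag{5}$$

**Step 2: the model.** Put $S=\sum_t\varphi(X_t)$, $Q=\sum_t\varphi(X_t)^2$, and

$$W=\exp\Big\{-\frac{(Q-\lambda)^2}{b\lambda}-\frac{b(S-\lambda)^2}{\lambda}\Big\},\qquad h=\frac{g(S)\,W}{\max(1,\sup|g|)}.$$

Under $F_0$, both $S$ and $Q$ have mean $\lambda$, and their variances are at most $\lambda$ and $b^2\lambda$. So $\mathbb E_0(1-W)\le2b$, and $g(S)\to1$ in probability. Hence $\theta(F_0)\to1$.

Now fix a schedule, and define

$$\mu_t=\mathbb E_{P_t}\varphi\le0,\qquad v_t=\mathbb E_{P_t}\varphi^2,\qquad M=\sum_t|\mu_t|,\qquad V=\sum_tv_t.$$

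Call the schedule *regular* if $|V-\lambda|\le2b^{1/4}\lambda$ and $M\le2b^{-3/4}\lambda$. We may assume $b\le1/16$.

**Step 3: irregular schedules.** Suppose first that $x:=|V-\lambda|/2>b^{1/4}\lambda$. If $|Q-V|<x$, then $|Q-\lambda|>x$ and $W\le e^{-\lambda/\sqrt b}$. Since $V\le3b^{-1/4}x$, Bernstein's inequality gives

$$\Pr\{|Q-V|\ge x\}\le2\exp\Big\{-\frac{x^2}{2b^2(V+x/3)}\Big\}\le2e^{-\lambda b^{-3/2}/8}.$$

Otherwise $V\le2\lambda$ and $x:=M/2>b^{-3/4}\lambda$. If $S+M<x$, then $S<-x$, and again $W\le e^{-\lambda/\sqrt b}$. Since $\mathbb ES=-M$ and $V\le2b^{3/4}x$,

$$\Pr\{S+M\ge x\}\le\exp\Big\{-\frac{x^2}{2(V+2bx/3)}\Big\}\le e^{-\lambda b^{-3/2}/6}.$$

In both cases $|\theta(\mathbf P)|\le\mathbb EW\le e^{-s\lambda}$ for large $T$.

**Step 4: regular schedules.** Let $\omega\sim\mathcal N(0,2/(b\lambda))$ and $\omega'\sim\mathcal N(0,2b/\lambda)$ be independent. Then

$$W=\mathbb E_{\omega,\omega'}\,e^{i\omega(Q-\lambda)+i\omega'(S-\lambda)}.$$

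It follows that $|\theta(\mathbf P)|\le\mathbb E_{\omega,\omega'}|I|$, where $I=\mathbb E_{\mathbf P}[g(S)e^{i\omega Q+i\omega'S}]$.

For large $T$ we always have $|I|\le2$. Outside an event of probability at most $4e^{-\lambda/(4\sqrt b)}$, we have $|\omega|\le b^{-3/4}$ and $|\omega'|\le b^{1/4}$. Fix such values. Independence of the inputs and Cauchy's theorem give

$$I=\frac1{2\pi i}\int_\Gamma A(z)\prod_{t=1}^Tf_t(z)\,dz,\qquad f_t(z)=\mathbb E_{P_t}e^{(z+i\omega')\varphi+i\omega\varphi^2}.$$

The exponent in $f_t$ equals $(z+i\tau)\varphi$, where $\tau=\omega'+\omega\varphi$ is real and $|\tau|\le2b^{1/4}$. For $|z|\le R$, Taylor expansion gives

$$w_t:=f_t(z)-1=(z+i\omega')\mu_t+i\omega v_t+\tfrac12z^2v_t+O(b^{1/4}v_t).$$

Since $|\mu_t|\le b$ and $v_t\le b^2$, we have $|w_t|^2\le C(b|\mu_t|+b^{1/2}v_t)$.

Now use $\log|1+w|\le\operatorname{Re}w+\frac12|w|^2$, together with $\mu_t\operatorname{Re}z\le0$ on $\Gamma$. This yields

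$$\sum_t\log|f_t(z)|\le\tfrac12V\operatorname{Re}(z^2)+C(bM+b^{1/4}V)\le\tfrac12\lambda\operatorname{Re}(z^2)+C'b^{1/4}\lambda.$$

Combining this with (5), we obtain

$$|I|\le C\exp\{-\lambda(K^2/2-2\gamma-C'b^{1/4})\}.$$

Because $b\to0$ and $K^2/2-2\gamma>s$, it follows that $|\theta(\mathbf P)|\le e^{-s\lambda}$ for large $T$, uniformly over schedules. ∎

### A.3. Proof of Theorem 1

Choose a positive $s\in(c/2,\pi^2/8)$ and take $h$ from Lemma 2. Consider the two models with outputs in $\{-1,1\}$ and conditional means $h$ and $-h$. Their targets are $\pm\theta_*$, where $\theta_*\to1$.

Under a schedule with mean $x=\theta(\mathbf P)$, the divergence between the two output laws is

$$x\log\frac{1+x}{1-x}\le4x^2\qquad\text{for }|x|\le\tfrac12.$$

By the chain rule, the divergence between the two transcript laws of any adaptive procedure is at most $4Ne^{-2s\lambda_1}\to0$. By Pinsker's inequality, their total variation distance $\varepsilon_T$ tends to zero uniformly over procedures.

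For every real $y$, $\frac12(y-\theta_*)^2+\frac12(y+\theta_*)^2\ge\theta_*^2$. The average of the two mean squared errors is therefore at least $\theta_*^2(1-\varepsilon_T)\to1$.

Under either model, a valid CI contains both targets with probability at least $1-2\alpha-\varepsilon_T$, which proves (a). For (b), apply the same divergence bound to the labelings $(h,-h)$ and $(-h,h)$. ∎

### A.4. Proof of Lemma 3

Here $K>\pi/2$. By (L1), we can fix $r>0$ with $6c_0:=\ell(r)-r>0$. Put $\eta=c_0/(1+K^2)$ and $U=3+K/\sqrt\eta$.

**Step 1: a stability estimate.** Suppose $p$ satisfies (2) and $|p|\le e^{-s\lambda}$ on $[0,U]$. We claim that $|p(-1)|\le e^{-c_0\lambda}$ for large $\lambda$, uniformly in $p$.

Define

$$f(u)=p(u)e^{-\eta\lambda(u+1)^2},\qquad H(z)=\int_{-U}^0f(u)e^{\lambda zu}\,du.$$

On the rectangle in (2),

$$|f(x+iy)|\le\exp\{\lambda(y^2/2+c_0-\eta(x+1)^2)\}. \tag{6}$$

In particular, $|f|\le e^{\lambda(c_0-K^2/2)}$ on its vertical sides. The same bound holds on $[0,U]$ by hypothesis.

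For real $k$, write $H(ik)$ as the integral over $[-U,U]$ minus the integral over $[0,U]$. Move the first integral to the line $\operatorname{Im}u=y$, where $y=\operatorname{sign}(k)\min(|k|,K)$. On this line the integrand is at most $e^{\lambda(c_0-y^2/2)}$ in modulus. On the two vertical pieces, $|e^{i\lambda ku}|\le1$. By (L2),

$$|H(ik)|\le Ce^{\lambda(c_0-\operatorname{Re}\ell(ik))}.$$

The function $He^{\lambda\ell}$ is bounded and holomorphic in the right half-plane, and continuous up to its boundary. The Phragmén–Lindelöf principle and (L4) now give

$$\sup_k|H(r+ik)|\le Ce^{\lambda(c_0-\ell(r))}.$$

Let $J(u)=f(u)e^{\lambda r(u+1)}$ on $[-U,0]$, and $J=0$ elsewhere. The last bound says that the Fourier transform of $J$ is at most $Ce^{-5c_0\lambda}$ in modulus.

Let $\tau$ be the triangular probability density centered at $-1$ with half-width $\varepsilon=e^{-3c_0\lambda}$. Its Fourier transform satisfies $(2\pi)^{-1}\int|\hat\tau|=1/\varepsilon$. Parseval's identity gives $|\int J\tau|\le Ce^{-2c_0\lambda}$.

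By (6) and Cauchy's estimate on discs of radius $1/\lambda$, we have $|J'|\le C\lambda e^{c_0\lambda}$ on the support of $\tau$. Therefore

$$|p(-1)|=|J(-1)|\le Ce^{-2c_0\lambda}+C\lambda e^{c_0\lambda}\varepsilon\le e^{-c_0\lambda}.$$

**Step 2: duality.** Let $\Vert p\Vert_*$ be the supremum, over the rectangle, of $|p|$ divided by the right side of (2). By homogeneity, Step 1 implies

$$|p(-1)|\le e^{-c_0\lambda}\Vert p\Vert_*+e^{s\lambda}\sup_{[0,U]}|p|$$

for every entire $p$.

By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms splits into two functionals, each dominated by one of them. The second functional extends to $C[0,U]$. By the Riesz representation theorem, it is integration against a measure $\nu$ with $\Vert\nu\Vert\le e^{s\lambda}$. The first functional is the extrapolation error, and it is at most $e^{-c_0\lambda}$ when $\Vert p\Vert_*\le1$. ∎

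### A.5. Proof of Theorem 2

The function $p(u)=\int h\,dG_u^{\otimes T}$ is entire, and $|p(u)|\le\Vert G_u\Vert^T$. By Lemma 1, it satisfies (2) with $\lambda=\lambda_2$ for large $T$, uniformly over models.

It is real on $[0,U]$, and $p(-1)=\theta(F_0)$. Algorithm 1 has mean $\int p\,d\nu_0$, so its bias is at most $e^{-c_0\lambda_2}$ by Lemma 3. Its variance is at most $e^{2s\lambda_2}/N\le e^{-(c-2s)\lambda_2}$. ∎

### A.6. Proof of Theorem 3

In each setting we verify Assumption 2. We then verify Assumption 1 with $\liminf\lambda_1/\lambda_2$ arbitrarily close to one. Lemma 1 gives $T\kappa\sim\lambda_2/2$, and Theorems 1 and 2 give the threshold.

**Setting P: reflection.** Define $G_u$ through its generating function

$$\sum_kG_u(k)(1+w)^k=e^{\rho_1w}\Big(1+\frac{e^{(1+u)\delta w}-1}{1+u}\Big)^m.$$

Each of the $m$ factors is the generating function of a complex measure that is entire in $u$. We have $G_{-1}=F_0$ and $G_0=\mathrm{Poisson}(\rho)$. For $u\ge0$, $G_u$ is the Poisson mixture with random rate $\rho_1+(1+u)\delta B$, where $B\sim\mathrm{Binomial}(m,1/(1+u))$.

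Dividing the generating function by $e^{\rho w}$ leaves $\Xi_u(\delta w)^m$, where

$$\Xi_u(x)=e^{-x}\Big(1+\frac{e^{(1+u)x}-1}{1+u}\Big).$$

For $|u|\le U$, we have $\Xi_u(x)=1+ux^2/2+O(|x|^3)$ near zero, and $|\Xi_u(x)|\le e^{(U+2)|x|}$ everywhere. Consequently, for all complex $w$,

$$\Xi_u(\delta w)^m=1+\tfrac12u\rho\Delta w^2+O(\delta^2e^{C|w|}). \tag{7}$$

For $|w|\le\delta^{-1/4}$, this follows by taking logarithms and using $m\delta^2=\rho\Delta$. For larger $|w|$, it follows from the global bound, because $\delta^2e^{|w|}\ge1$ there when $\delta$ is small.

We use the orthogonality of the Charlier polynomials. A measure with generating function $e^{\rho w}\sum_ja_jw^j$ has a density with respect to $\mathrm{Poisson}(\rho)$ whose squared $L^2$ norm is $\sum_j|a_j|^2j!/\rho^j$, whenever this sum is finite. The term $w^2$ corresponds to the density $q/\rho^2$, where

$$q(k)=(k-\rho)^2-k,\qquad\int q^2dG_0=2\rho^2.$$

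Cauchy's estimate bounds the $j$th coefficient of the remainder in (7) by $O(\delta^2(eC/j)^j)$. Hence

$$\frac{dG_u}{dG_0}=1+\frac{u\Delta q}{2\rho}+O(\delta^2)\quad\text{in }L^2(G_0). \tag{8}$$

So Assumption 2 holds with $\chi=\Delta/\sqrt2$ and $\psi=-q/(\sqrt2\rho)$.

**Setting P: separation.** For fixed $r\in(0,1)$, the function

$$\varphi_r(k)=-r^k\big[k(k-1)/r^2-2\rho k/r+\rho^2\big]$$

is bounded. Its mean under $\mathrm{Poisson}(\rho')$ is $-(\rho'-\rho)^2e^{-(1-r)\rho'}\le0$. By (8) at $u=-1$,

$$\mathbb E_0\varphi_r=-\frac{\Delta}{2\rho}\int\varphi_rq\,dG_0+O(\delta^2),\qquad\mathbb E_0\varphi_r^2\to\int\varphi_r^2\,dG_0.$$

As $r\uparrow1$, $\varphi_r\to-q$ in $L^2(G_0)$. For fixed $r$ near one, rescaling $\varphi_r$ therefore gives Assumption 1 with $b=O(\Delta)$. The limit of $\lambda_1/(T\Delta^2/2)$ tends to one as $r\uparrow1$.

**Setting F.** Write $\langle x,y\rangle_F=\sum_ix_iy_i/F(i)$. Let $G_0$ be the projection of $F_0$ onto $\mathcal M$ in $\langle\cdot,\cdot\rangle_{F_0}$, and let $\zeta$ be the distance between them. Then $\zeta\to0$ and $G_0\to F_\infty$. Also $\kappa=O(\zeta^2)$, so $T\zeta^2\to\infty$.

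Put $d_T=(G_0-F_0)/\zeta$. The projection property is

$$\langle G-G_0,d_T\rangle_{F_0}\ge0\quad\text{for all }G\in\mathcal M. \tag{9}$$

Every limit point of $d_T$ is thus a unit inner normal to $\mathcal M$ at $F_\infty$ in $\langle\cdot,\cdot\rangle_{F_\infty}$. This normal $d$ is unique, so $d_T\to d$.

The tangent cone at $F_\infty$ is a half-space with $d$ in its interior. Hence $F_\infty+\varepsilon d$ is interior to $\mathcal M$ for some $\varepsilon>0$, and $G_0+\varepsilon d_T\in\mathcal M$ for large $T$. By convexity,

$$G_u:=G_0-u(F_0-G_0)\in\mathcal M\quad\text{for }0\le u\le\varepsilon/\zeta.$$

This gives Assumption 2 with $\chi\psi=F_0/G_0-1$, where $\psi$ is bounded and $\chi\sim\zeta$.

For separation, put $\xi=1-G_0/F_0+\zeta^2$. By (9), $\mathbb E_G\xi\le0$ on $\mathcal M$. Moreover $\mathbb E_0\xi=\zeta^2$, $\mathbb E_0\xi^2=\zeta^2+\zeta^4$ and $\sup|\xi|=O(\zeta)$. So $\varphi=\xi/(1+\zeta^2)$ satisfies Assumption 1 with $\lambda_1\sim T\zeta^2$.

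**Setting F with unknown $F_0$.** Choose $\varepsilon_T\to0$ with $\varepsilon_T^2n/T\to\infty$. With probability tending to one, the empirical law $\hat F$ lies within $\varepsilon_T/\sqrt T=o(\zeta)$ of $F_0$.

Every sequence of laws this close to $F_0$ falls under Setting F, with an asymptotically equal $\kappa$. Each such law has $\chi^2$-divergence $o(1/T)$ from $F_0$, so the two $T$-fold products are $o(1)$ apart in total variation. Applying Algorithm 1 to $\hat F$, and clipping the result to $[-1,1]$, therefore gives vanishing error uniformly over models. ∎

### A.7. Proof of Theorem 4

(a) Choose a positive $c_1\in(c,1/2)$ and define

$$\mathcal A=\Big\{\prod_t(1+\varphi(X_t))\ge e^{c_1\lambda_1}\Big\}.$$

Under any schedule the product has mean at most one, so $\Pr(\mathcal A)\le e^{-c_1\lambda_1}$. Under $F_0$ its logarithm has mean $(\frac12+o(1))\lambda_1$ by (3), and variance $O(\lambda_1)$. Hence $F_0^{\otimes T}(\mathcal A)\to1$.

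Couple the three models $Y=\mathbf 1_{\mathcal A}$, $Y=-\mathbf 1_{\mathcal A}$ and $Y=0$. Their transcripts agree until some run has inputs in $\mathcal A$. Under $Y=0$, each schedule is independent of the seed it uses, in both forms of access. The transcripts therefore differ with probability at most $Ne^{-c_1\lambda_1}\to0$. Conclude as in A.3.

(b) Draw all inputs from $G_0$, and put $L=\prod_t(dF_0/dG_0)(X_t)$. Choose $c_1\in(1/2,c)$ and average $YL\mathbf 1\{L\le e^{c_1\lambda_2}\}$ over the runs. The variance is at most $e^{c_1\lambda_2}/N\to0$.

For $t\in(0,1]$, apply (4) to $\Phi(w)=(1+w)^{1+t}-1-(1+t)w$ at $u=-1$. Markov's inequality then bounds the bias by

$$F_0^{\otimes T}\{L>e^{c_1\lambda_2}\}\le\exp\big\{t\lambda_2\big(\tfrac{1+t}2-c_1+o(1)\big)\big\}.$$

This tends to zero when $t$ is small. The final claim of the theorem follows from the values of $\lambda_1$ and $\lambda_2$ found in A.6. ∎

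### A.8. Proof of Theorem 5

Take $\mathcal A$ from A.7, and put $\Sigma=\sum_tX_t$. Under a common Poisson rate, $\Sigma$ is sufficient, so $a(\Sigma)=\Pr(\mathcal A\mid\Sigma)$ does not depend on the rate. The function $h=\mathbf 1_{\mathcal A}-a(\Sigma)$ lies in $[-1,1]$ and has mean zero at every rate.

Under $F_0$, the law of $\Sigma$ is $\mathrm{Poisson}(T\rho_1)*\mathrm{Binomial}(Tm,\delta)$. The total variation distance between $\mathrm{Binomial}(j,\delta)$ and $\mathrm{Poisson}(j\delta)$ is at most $\delta$ for every $j$ (Barbour and Hall 1984). Hence

$$\mathbb E_0a(\Sigma)\le\mathrm{Poisson}(\rho)^{\otimes T}(\mathcal A)+\delta\to0,$$

and so $\theta(F_0)\to1$. The two models with outputs in $\{-1,1\}$ and conditional means $\pm h$ have identical transcript laws for every $N$. Conclude as in A.3. ∎
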